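# Permanent Memory in Forgetful Neural Nets with the tanh Rule

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a forgetful neural net which has learned an infinite sequence of independent unbiased patterns by the rule $x\mapsto\tanh(x\pm\epsilon)$, and ask what the exact values of all its couplings reveal about its past. For a fully connected net of $N$ neurons and every $\epsilon>0$, the answer is decided by the Lyapunov exponent $\gamma$ of a single coupling. If $N|\gamma|\ge 2\ln 2$, the couplings almost surely determine every pattern ever stored, up to sign. If $N|\gamma|<2\ln2$, the information they carry about a pattern tends to zero with its age. For a net on an arbitrary finite graph, we identify the part of the history which is kept for ever, show that the rest is forgotten, and compute the entropy dimension of the joint distribution of the couplings.

## 1 Introduction

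Forgetful nets with a smooth learning rule were studied in [8]. The limiting distribution of a coupling was examined in [2]. In [4], Edalat obtained it as the invariant measure of an iterated function system (IFS) and gave algorithms for its Lyapunov exponent $\gamma$, which is used there as the rate of forgetting. This analysis treats one coupling at a time. However, a pattern supplies only $N$ bits to $\binom N2$ couplings, so information lost by each coupling may survive in the net as a whole. One can therefore ask whether a forgetful net really forgets.

We answer this question for the tanh rule, in the stationary regime, with independent unbiased patterns. A fully connected net retains its entire history, up to the sign of each pattern, when $N|\gamma|\ge2\ln2$. Otherwise it eventually forgets every pattern. It is thus the nets whose couplings contract quickly that never forget. With the scaling $\epsilon=c/N$ of [4], the transition occurs for large $N$ at $c\approx1.674$. On a general graph, the permanent memory is carried by an explicit set of bonds, which we call the core. These results concern the information present in the couplings. We make no claim about efficient decoding or about retrieval by the neural dynamics. Reconstruction of finitely many patterns from the couplings has been studied by Bayesian methods in [7].

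The proof requires the dimension of an overlapping IFS with one coordinate for each bond. Under exponential separation, Hochman treated similarities of the line [9] and of $\mathbb R^d$ [10], and Rapaport treated analytic maps of the line [13]. Diagonal affine systems with distinct Lyapunov exponents were treated in [12,6]; see [14] for recent work without exponential separation. The distinctness of the exponents cannot in general be dropped [6, Remark 1.4]. Our system is non-linear and non-conformal, and all its exponents are equal, so these results do not apply to it. Nor does a dimension formula by itself say what happens to old patterns.

We follow the entropy growth strategy of [9], with the reduction to polynomials from [13], and add two arguments. First, the random fluctuations of the contraction rates order the couplings at each scale, and this reduces entropy growth to a one-dimensional problem. Second, we prove the resulting formula in the presence of side information, and use this to determine the tail $\sigma$-algebra of the learning process. We also verify exponential separation for every $\epsilon$, so there are no exceptional parameters.

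## 2 Forgetful Nets on a Graph

In this section, we describe the model and state the main theorem. Entropy $H$ and $\log$ are in base 2.

Let $G=(V,E)$ be a finite simple graph, whose $N$ vertices are the neurons and whose edges are the *bonds*. Fix $\epsilon>0$ and put
$$\phi_\pm(y)=\tanh(y\pm\epsilon),\qquad \phi_u=\phi_{u_1}\circ\dots\circ\phi_{u_n}\quad(u\in\{\pm\}^n).$$
These maps send $I=[-x_*,x_*]$ into itself, where $x_*$ is the fixed point of $\phi_+$.

The patterns $\mathbf X^m$ ($m\in\mathbb Z$) are independent and uniform on $\{\pm1\}^V$. They are indexed by *age*: $\mathbf X^1$ is the latest pattern learned, and those with $m\le0$ are still to come. The bond $e=\{i,j\}$ receives the signs $h^e_m=X^m_iX^m_j$. For $F\subseteq E$, write $h^F_m=(h^e_m)_{e\in F}$ and $h^F_{[m,n]}=(h^F_m,\dots,h^F_n)$. We omit the superscript when $F=E$.

The coupling of $e$, multiplied by $N$ as in [4], had $m$ steps ago the value
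$$x^e_m=\lim_{n\to\infty}\phi_{h^e_{[m+1,n]}}(0),\qquad\text{so that}\qquad x^e_{m-1}=\tanh(x^e_m+\epsilon h^e_m).$$
The limit exists by Lemma 3.1 below. The present state of the net is $x=(x_0^e)_{e\in E}$, and $x^F$ is its restriction to $F$.

The law $\mu_G$ of $x$ is the fixed point of the transition operator $T$ of an IFS with probabilities on $I^E$. Each coordinate has the law $\mu$ studied in [2,4]. Since $\phi_\pm'=1-\phi_\pm^2$, the Lyapunov exponent is
$$\gamma=\int\ln(1-y^2)\,d\mu(y)<0,\qquad\text{and we put}\qquad\chi=|\gamma|/\ln2 .$$
For an integer $t$, let $[y]_t=\lfloor 2^ty\rfloor$, taken coordinatewise for vectors. The *entropy dimension* of $\mu_G$ is $\dim\mu_G=\lim_t H([x]_t)/t$.

Let $r(F)$ be $N$ minus the number of components of $(V,F)$, so that $H(h^F_m)=r(F)$. We call $F$ *cohesive* if
$$\chi\,|F\setminus F'|\ge r(F)-r(F')\qquad\text{for all }F'\subseteq F.$$
In words, at least $j/\chi$ bonds must be cut to create $j$ new components. This says that $F$ has strength at least $1/\chi$ in the sense of [3]. Put
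$$\Lambda(F)=r(E)-r(F)-\chi|E\setminus F|,$$
and let $K$ be a maximiser of $\Lambda$ of largest size. A set $F$ is cohesive iff $\Lambda(F')\le\Lambda(F)$ for all $F'\subseteq F$. For such $F$, submodularity of $r$ gives
$$\Lambda(F\cup K)\ge\Lambda(K)+\Lambda(F)-\Lambda(F\cap K)\ge\Lambda(K),$$
whence $F\subseteq K$. Therefore $K$ is the largest cohesive set, and it contains every maximiser of $\Lambda$. We call it the *core*.

Finally, let $\mathcal B_m$ be the $\sigma$-algebra generated by the states $x_j$, $j\le-m$, or equivalently by $x_{-m}$ and $(h_j)_{j\le -m}$. The tail $\mathcal T=\bigcap_m\mathcal B_m$ consists of the events which can be decided by observing the net, however late the observation begins.

**Theorem 2.1** *For every finite simple graph $G$ and every $\epsilon>0$, the following hold.*

(i) *The history $(h^K_m)_{m\ge1}$ of the core is almost surely a Borel function of $x^K$.*

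(ii) *Up to null sets, $\mathcal T$ is generated by $(h^K_m)_{m\in\mathbb Z}$. For every $n$,*
$$\lim_{m\to\infty}H(h_{[m+1,m+n]}\mid x)=H(h_{[1,n]}\mid h^K_{[1,n]})=n\,(r(E)-r(K)).$$

(iii) *We have $H(h_1\mid x)=\Lambda(K)$ and $\dim\mu_G=|E\setminus K|+r(K)/\chi$.*

The proof occupies Sections 3 to 6. The fully connected net is treated in Section 7.

The corresponding statement for the linear rule $\phi_\pm(y)=\lambda(y\pm1)$ fails for some $\lambda$. If $\lambda+\lambda^2=1$, then learning $\mathbf X,\mathbf X,\mathbf Y$ in this order has the same effect as learning $\mathbf Y,\mathbf Y,\mathbf X$, however large the net is.

## 3 The Maps of the Smooth Model

We now establish the properties of $\phi_\pm$ which will be needed. Put $\mathcal N_u=\phi_u''/\phi_u'$. We write $a\asymp b$ if $a/b$ lies between two positive constants.

**Lemma 3.1** *There are a complex strip $\Sigma$ around $\mathbb R$ and constants $C$ and $\kappa<1$ such that every $\phi_u$ is holomorphic on $\Sigma$, with $|\phi_u'|\le C\kappa^{|u|}$ and $|\mathcal N_u|\le C$ there. The measure $\mu$ has no atoms.*

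**Proof.** If $|u|=2$, the two factors of $\phi_u'$ cannot both equal 1 at a real point, and $\phi_u'$ vanishes at $\pm\infty$. Hence $\sup_{\mathbb R}\phi'_u<1$. The second derivatives are bounded on a thin strip, so $|\phi_u'|\le\kappa^2<1$ on a thinner strip $\Sigma$. These four maps preserve $\mathbb R$, and therefore send $\Sigma$ into itself. This gives the first bound. The second follows from
$$\mathcal N_u=-2\sum_{j=1}^{n}\phi_{u_j\dots u_n}\,\phi'_{u_{j+1}\dots u_n}.$$

If $\mu$ had atoms, those of maximal mass would form a finite set permuted by $\phi_+^{-1}$ and by $\phi_-^{-1}$. These maps are increasing, so both would fix each point of the set. This is impossible since $\phi_+>\phi_-$. $\square$

It follows that, on $I$, we have $\phi_u'\asymp|\phi_uI|$, and that the derivatives of $\phi_u$ of each fixed order are bounded uniformly in $u$. Also $\phi_u'\ge(1-x_*^2)^{|u|}$ on $I$.

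The idea of deducing separation from the functions $\mathcal N_u$ is due to Bárány, Kolossváry and Troscheit [1]. For our maps, the addition formula for tanh makes it work at every parameter.

**Proposition 3.2** *There is an integer $b\geq1$ such that $\sup_I|\phi_u-\phi_v|\ge2^{-bn}$ for all $n$ and all distinct $u,v\in\{\pm\}^n$.*

**Proof.** The family $\mathcal F=\{\mathcal N_{u+}-\mathcal N_{v-}:|u|=|v|\}$ is uniformly bounded on $\Sigma$. We claim that no sequence in $\mathcal F$ tends locally uniformly to zero.

Suppose one does. By Montel's theorem we may assume that $\mathcal N_u\to A$ and $\mathcal N_v\to B$, with $A$ and $B$ bounded and holomorphic on $\Sigma$. We may also assume that the words are all empty or all non-empty. Put $\theta=\tanh2\epsilon$ and $M(y)=(y+\theta)/(1+\theta y)$. Then $\phi_+=M\circ\phi_-$, and the chain rule gives
$$A(M(y))\,\frac{1-\theta^2}{(1+\theta y)^2}-\frac{2\theta}{1+\theta y}=B(y)\tag{1}$$
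for $y\in\phi_-(\mathbb R)=(-1,1)$. By analyticity, this holds for all $y>-1/\theta$.

If the words are empty, then $A=B=0$ and (1) is false. Otherwise, the identity $\mathcal N_{w\pm}=(\mathcal N_w\circ\phi_\pm)\phi_\pm'-2\phi_\pm$ shows that $A(y)\to2$ as $y\to-\infty$. As $y\downarrow-1/\theta$ we have $M(y)\to-\infty$, so the left side of (1) is unbounded. This contradiction proves the claim.

A non-zero holomorphic function cannot vanish to infinite order. By compactness, there are therefore $q$ and $c_0>0$ such that every member of $\mathcal F$ has, at every point of $I$, a derivative of some order $0\le j\le q$ with modulus at least $c_0$.

Two distinct words of length $n$ can be written as $u{+}w$ and $v{-}w$. Let $f=\phi_{u+}-\phi_{v-}$. For any map $\psi$, the $j$th derivative of $\psi''/\psi'$ is a polynomial in $\psi',\dots,\psi^{(j+2)}$ divided by $(\psi')^{j+1}$. The bounds following Lemma 3.1 therefore give a constant $c_1>0$ with
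$$\max_{1\le j\le q+2}|f^{(j)}(y)|\ge c_1^n\qquad(y\in I).$$
For any small $c_2>0$, the interval $\phi_wI$ contains an interval of length $l=c_2^n$. On it, Taylor's formula and the equivalence of norms on polynomials of degree at most $q+2$ give
$$\sup|f|\ge c_3c_1^nl^{q+2}-Cl^{q+3},$$
with $c_3>0$ and $C$ independent of $c_2$. Taking $c_2$ small enough completes the proof. $\square$

The contraction accumulated by the bond $e$ is
$$S^e_n=-\log|\phi_{h^e_{[1,n]}}I|=-\sum_{m=0}^{n-1}\log\big(1-(x^e_m)^2\big)+O(1).\tag{2}$$
This sequence is non-decreasing, has bounded increments and grows at least linearly. By the ergodic theorem, $S_n^e/n\to\chi$ in $L^1$.

Fix an integer $k\ge1$. For $t\ge1$, let $\tau_e(t)$ be the least positive multiple $n$ of $k$ with $S^e_n\ge t$. This is a bounded stopping time, and $S^e_{\tau_e(t)}=t+O(1)$.

**Lemma 3.3** *As $t\to\infty$, the variables $(\tau_e(t)-t/\chi)/\sqrt t$, $e\in E$, converge jointly in law to independent, identically distributed, non-degenerate normal variables.*

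**Proof.** We use the central limit theorem for a Hölder function on a Bernoulli shift [11, Chapter 4]. The centred ergodic sums, divided by $\sqrt n$, converge to a normal law whose variance is the limit of their variances. This limit vanishes only if the function has the same average on all periodic orbits.

The summand in (2) is Hölder by Lemma 3.1. The constant sequence of signs gives the orbit $\{x_*\}$. The alternating sequence gives $\{\pm y\}$, where $y=\tanh(\epsilon-y)$ and $0<y<x_*$. The two averages differ, so the limiting variance is positive.

For distinct bonds $e$ and $f$, the sequences $h^e$ and $h^f$ are independent. Hence the covariance matrix of $(S_n^e)_{e\in E}$ is a multiple of the identity. Applying the theorem to linear combinations, we see that the variables $(S^e_n-\chi n)/\sqrt n$ have independent, identically distributed normal limits.

Let $n=\lfloor t/\chi\rfloor$ and, for fixed reals $a_e$, let $n_e=t/\chi+a_e\sqrt t+O(1)$ be multiples of $k$. Then $\tau_e(t)\le n_e$ iff $S^e_{n_e}\ge t$. By stationarity and the ergodic theorem, $S^e_{n_e}=S^e_n+\chi a_e\sqrt t+o(\sqrt t)$ in probability. The result follows. $\square$

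## 4 Entropy Framework

We will need all our estimates in the presence of *side information*. Fix $k\ge1$ and an arbitrary function $\xi$ of a block of $k$ steps, and put
$$\xi_j=\xi(h_{[(j-1)k+1,\,jk]})\qquad(j\ge1).$$
We write $H_\xi$ for entropy conditioned additionally on $(\xi_j)_{j\ge1}$. Constants may depend on $G$, $\epsilon$, $k$ and $\xi$.

Three elementary facts are used throughout.

(a) If $Y'$ is within $O(2^{-t})$ of $Y$, or is a bi-Lipschitz image of $Y$, then each of $[Y]_t$ and $[Y']_t$ determines the other up to $O(1)$ possibilities.

(b) For finitely valued $U,W$ and a $\sigma$-algebra $\mathcal G$, we have $H_\xi(U\mid W)\ge H_\xi(U\mid\mathcal G)-H(W\mid\mathcal G)$.

(c) Let $n$ be a multiple of $k$, or a bounded stopping time with such values. Given $h_{[1,n]}$, the sequence $(h_{n+m})_{m\ge1}$ has the original law. Moreover, knowing $x^B$ and all the $\xi_j$ is then equivalent to knowing $x^B_n$ and $(\xi_j)_{j>n/k}$, since the maps $\phi_u$ are injective. We call this *restarting* at $n$.

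For subsets $F,A,B$ of $E$, define
$$L(F)=\tfrac1kH_\xi(h_{[1,k]}\mid x^F),\qquad\delta(A|B)=\frac{L(B)-L(A\cup B)}{\chi}.$$
The chain rule and restarting give $H_\xi(h_{[1,n]}\mid x^F)=nL(F)$ whenever $k$ divides $n$. The next result is a conditional form of the formula of Feng and Hu [5].

**Proposition 4.1** *We have $H_\xi([x^A]_t\mid x^B)=\delta(A|B)\,t+o(t)$. In particular, $0\le\delta(A|B)\le|A|$.*

**Proof.** Let $n=t/\chi+O(1)$ be a multiple of $k$. Then
$$H([x^A]_t\mid h_{[1,n]})\le\sum_{e\in A}\mathbb E|t-S^e_n|+O(1)=o(t),$$
and so
$$H_\xi([x^A]_t\mid x^B)=nL(B)-H_\xi(h_{[1,n]}\mid[x^A]_t,x^B)+o(t).$$
The subtracted term is at least $nL(A\cup B)$. For any fixed $l$, the chain rule and restarting bound it above by the sum, over $i=0,k,\dots,n-k$, of
$$H_\xi(h_{[1,k]}\mid[x^A]_l,x^B)+H([x^A_i]_l\mid h_{[1,i]},[x^A]_t).$$
The first entropy tends to $kL(A\cup B)$ as $l\to\infty$, by martingale convergence.

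In the second entropy, the conditioning confines $x^e_i$ to an interval of length $O(2^{S^e_i-t})$. For any $\eta>0$, this length tends to zero in probability as $t\to\infty$, uniformly in $i\le(1-\eta)n$. Since $\mu$ has no atoms, the interval then determines $[x_i^e]_l$ with probability tending to one. The second entropy is bounded for fixed $l$, so its sum over $i$ is $o(n)$. $\square$

We will use Hochman's inverse theorem in the following form, obtained from the original by averaging over dyadic components.

**Theorem 4.2** [9, Theorem 2.7] *For all $\eta>0$ and $m\ge1$ there is $\rho_0>0$ such that the following holds for all large $\ell$. Let $Y,Z$ be independent random variables in $[0,1)$ with $H([Y+Z]_\ell)<H([Y]_\ell)+\rho_0\ell$. Then all but at most $\eta\ell$ of the integers $1\le t\le\ell$ satisfy*
$$H([Y]_{t+m}\mid[Y]_t)\ge(1-\eta)m\qquad\text{or}\qquad H([Z]_{t+m}\mid[Z]_t)\le\eta m.$$

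**Proposition 4.3** *Suppose $\alpha=\delta(\{e\}|B)<1$. For all $R\ge1$ and $\beta>0$, there are $\rho>0$ and $\ell_0$ with the following property. Let $\psi:I\to\mathbb R$ be $R$-bi-Lipschitz, and let $Z\in[-R,R]$ be independent of the patterns. If $\ell\ge\ell_0$ and $H([Z]_\ell)\ge\beta\ell$, then*
$$H_\xi([\psi(x^e)+Z]_\ell\mid x^B)\ge(\alpha+\rho)\ell.$$

**Proof.** After translating, rescaling and adjusting $R$ and $\beta$, we may assume that $Y=\psi(x^e)$ and $Z$ lie in $[0,1)$. Let $f(t)=H_\xi([x^e]_t\mid x^B)=\alpha t+o(t)$. Conditioning on $h_{[1,\tau_e(t)]}$ and using (a)–(c), we obtain
$$f(t+m)-f(t)\ge f(m)-O(1)\qquad(t,m\ge1).$$

Let $U_t\in[0,m]$ be the entropy $H([Y]_{t+m}\mid[Y]_t)$ computed for the conditional law of $Y$ given $x^B$ and $(\xi_j)$. This is a random variable with mean $f(t+m)-f(t)+O(1)$. Put $\omega=(1-\alpha)/2$, and let $\eta$ be small in terms of $\beta$ and $\omega$. We can fix $m$ such that $\mathbb EU_t\ge(\alpha-\eta)m$ for every $t$, while the average of $\mathbb EU_t$ over $1\le t\le\ell$ is at most $(\alpha+\eta)m$ for large $\ell$. Hence
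$$\mathbb EU_t\le(1-\omega)m$$
for all but a proportion $2\eta/\omega$ of these $t$.

The average of $H([Z]_{t+m}\mid[Z]_t)$ is at least $(\beta-\eta)m$ for large $\ell$, so this entropy exceeds $\eta m$ for a proportion at least $\beta-2\eta$ of the $t$. Thus at least $\beta\ell/2$ values of $t$ have both properties. For each of them, Markov's inequality gives $U_t<(1-\eta)m$ with probability at least $\omega/2$.

The expected number of $t$ at which both alternatives of Theorem 4.2 fail is therefore at least $\beta\omega\ell/4$. With probability at least $\beta\omega/8$, this number is at least $\beta\omega\ell/8>\eta\ell$. On that event, adding $Z$ raises the entropy of the conditional law at level $\ell$ by at least $\rho_0\ell$. Off that event, it lowers it by at most $O(1)$. Taking expectations gives the result. $\square$

## 5 The Rate of Information Loss

In this section, we compute $L(E)$. Call $F\subseteq E$ *unsaturated* if $\delta(\{e\}|F\setminus\{e\})<1$ for every $e\in F$. The main step is to show that an unsaturated set of bonds loses no information. Fix a non-empty unsaturated $F$, and put $d=|F|$ and $D=\delta(F|\emptyset)$.

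An *$(R,t)$-perturbation* is a finitely valued random tuple $g=(g_e)_{e\in F}$ of $C^1$ functions $I\to\mathbb R$, independent of the patterns, such that $1/R\le g_e'\le R$ and any two values of $g_e$ are within $R2^{-t}$ in the $C^1$ norm. It acts on $I^F$ coordinatewise. It is *$(\beta,\ell)$-rich* if, for some $e\in F$, the $2^{-t}$-neighbourhood of
$$\{z\in I: H([g_e(z)]_{t+\ell})<\beta\ell\}\tag{3}$$
has $\mu$-measure at most $1/(4d)$.

**Lemma 5.1** *For all $R$ and $\beta>0$ there is $\rho>0$ with the following property. Let $\eta>0$, let $\ell$ be sufficiently large, and let $t$ be sufficiently large in terms of $\ell$. Then every $(R,t)$-perturbation $g$ satisfies*
$$H_\xi([g(x^F)]_{t+\ell}\mid[g(x^F)]_t)\ge(D-\eta)\ell .$$
*If $g$ is $(\beta,\ell)$-rich, the right side can be replaced by $(D-\eta+\rho)\ell$.*

**Proof.** Put $Y=g(x^F)$. List the bonds of $F$ as $e_1,\dots,e_d$ in increasing order of $\tau_e(t)$, breaking ties by a fixed order on $F$. Let
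$$\tau_j=\tau_{e_j}(t),\qquad W_j=h_{[1,\tau_j]},\qquad B_j=F\setminus\{e_1,\dots,e_j\}.$$
Each $\tau_j$ is a stopping time, and $W_j$ determines $e_1,\dots,e_j$.

Let $\mathcal G_1$ be generated by $W_1$ and $x^{B_1}$. For $j\ge2$, let $\mathcal G_j$ be generated by $W_j$, $x^{B_j}$ and $g$. Let $P_j$ consist of the whole ordering, $[Y]_t$, and the variables $[Y^{e_i}]_{t+\ell}$ for $i<j$. By the chain rule and (b),
$$H_\xi([Y]_{t+\ell}\mid[Y]_t)\ge\sum_{j=1}^d\Big(H_\xi([Y^{e_j}]_{t+\ell}\mid\mathcal G_j)-H(P_j\mid\mathcal G_j)\Big).\tag{4}$$

We first bound the subtracted terms. Each $\mathcal G_j$ locates $x^F$, and hence $Y$, to within $O(2^{-t})$. So it leaves $O(2^{d\ell})$ possibilities for $P_j$, and only $O(1)$ when $j=1$. If $j\ge2$ and $\tau_j-\tau_{j-1}\ge\ell/\log(1/\kappa)$, then $W_j$ locates $x^{e_1},\dots,x^{e_{j-1}}$ to within $O(2^{-t-\ell})$, and again only $O(1)$ possibilities remain. This event is determined by $W_j$, and its probability tends to one as $t\to\infty$ by Lemma 3.3. Thus $H(P_j\mid\mathcal G_j)=O(1)$ once $t$ is large in terms of $\ell$.

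Next, condition on $W_j=w$ and on $g$, and write $e=e_j$. Then $2^tY^e$ is the image of $x^e_{\tau_j}$ under $2^tg_e\circ\phi_{w^e}$, a map with derivative $\asymp1$. Restarting and Proposition 4.1 give
$$H_\xi([Y^{e_j}]_{t+\ell}\mid\mathcal G_j)\ge\ell\;\mathbb E\,\delta(\{e_j\}|B_j)-o(\ell),$$
uniformly in $t$ and $g$. For every ordering, $\sum_j\delta(\{e_j\}|B_j)$ telescopes to $D$. This proves the first assertion.

Now suppose $g$ is rich, with $e$ as in (3). We improve the term $j=1$ of (4). Consider those values $w$ of $W_1$ for which $e_1=e$ and the point $z=\phi_{w^e}(0)$ lies outside the set (3). By Lemma 3.3, the probability that $e_1=e$ tends to $1/d$, and in that case $|z-x^e|\le2^{-t}$. Hence these values have total probability at least $1/(2d)$ for large $t$.

Fix such a $w$ and one value $\bar g$ of $g$. Since $|(g_e-\bar g_e)'|\le R2^{-t}$,
$$2^tY^e=\psi(x^e_{\tau_1})+Z+O(2^{-t}),\qquad\psi=2^t\bar g_e\circ\phi_{w^e},\qquad Z=2^t(g_e-\bar g_e)(z).$$
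Here $Z$ is independent of the restarted patterns, $|Z|\le R$, and $H([Z]_\ell)\ge\beta\ell-O(1)$. For $t\ge\ell$, the error term changes entropies at level $\ell$ by $O(1)$. As $F$ is unsaturated, Proposition 4.3 applies with $B=F\setminus\{e\}$. It improves the previous bound, for each such $w$, by a fixed positive multiple of $\ell$. $\square$

**Proposition 5.2** *If $F$ is unsaturated, then $H_\xi(h^F_{[1,k]}\mid x^F)=0$.*

**Proof.** Suppose this entropy is $k\Delta>0$. By restarting, $H_\xi(h^F_{[1,n]}\mid x^F)=n\Delta$ for all multiples $n$ of $k$. For large such $n$, and $b$ as in Proposition 3.2, put
$$t^*=(b+1)n,\qquad n'=\lfloor\Delta n/(2d)\rfloor,\qquad v=h^F_{[n-n'+1,n]},$$
$$s_e=\lceil S^e_n\rceil,\qquad g_e=2^{s_e}\phi_{h^e_{[1,n]}},\qquad Y=g(x^F_n)=(2^{s_e}x^e)_{e\in F}.$$
Then $g_e'\asymp1$ and $0\le s_e=O(n)$. Let $s=(s_e)_{e\in F}$ and $\Xi=(v,s,\xi_1,\dots,\xi_{n/k})$. Both $g$ and $\Xi$ are functions of $h_{[1,n]}$. We will estimate $H_\xi([Y]_{t^*}\mid[Y]_0,s)$ in two incompatible ways.

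*Step 1: interpolation.* We reduce to polynomials, as in [13]. Let $g,\bar g$ be two values compatible with the same value of $\Xi$. Then
$$g_e-\bar g_e=2^{s_e}(\phi_u-\phi_{\bar u})\circ\phi_{v^e}$$
for some words $u,\bar u$. Write $\phi_{v^e}=\iota\circ\vartheta$, where $\iota$ is the increasing affine map of $[0,1]$ onto $\phi_{v^e}I$. Then $\vartheta'\asymp1$.

The $(p+1)$st derivative of $2^{s_e}(\phi_u-\phi_{\bar u})\circ\iota$ is $O_p(2^{s_e}\kappa^{(p+1)n'})$. Fix $p\ge1$, independent of $n$, so that this is $O(2^{-t^*})$. The function is then within $O(2^{-t^*})$, in the $C^1$ norm, of a polynomial of degree at most $p$. Lagrange interpolation gives
$$\|g_e-\bar g_e\|_{C^1(I)}\le C_\zeta\Big(\max_{0\le j\le p}|g_e(z_j)-\bar g_e(z_j)|+2^{-t^*}\Big)\tag{5}$$
for any $\zeta>0$ and any $\zeta$-separated points $z_0,\dots,z_p\in I$.

Fix distinct points $z_0,\dots,z_p$ of $I$, and let $Q_t=([g_e(z_j)]_t)_{e,j}$. By (5), there is a constant $R$ such that, for $0\le t\le t^*$ and conditionally on any value of $(\Xi,Q_t)$, the tuple $g$ is an $(R,t)$-perturbation for the patterns restarted at $n$.

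By (5) and Proposition 3.2, $(\Xi,Q_{t^*})$ determines $h^F_{[1,n]}$ when $n$ is large. Also $(x^F,s)$ determines $Q_0$ up to $O(1)$ possibilities. Since $H(v)\le\Delta n/2$ and $H(s)=O(\log n)$, we get
$$H(Q_{t^*}\mid Q_0,\Xi)\ge H_\xi(h^F_{[1,n]}\mid x^F)-H(v)-H(s)-O(1)\ge\Delta n/3.\tag{6}$$

*Step 2: richness.* Let $n$ be a multiple of $k\ell$. Choose $t$ uniformly from $\{0,\ell,\dots,t^*-\ell\}$, choose a value of $(\Xi,Q_t)$ according to its law, and consider the conditional law of $g$. Under this law, the entropy of $Q_{t+\ell}$ is at most $d(p+1)\ell$. By (6), its mean is at least $\Delta\ell/(3b+3)$. Hence there is $\beta_0>0$, independent of $\ell$ and $n$, such that this entropy is at least $\beta_0\ell$ with probability at least $\beta_0$.

In that case, $([g_e(z_j)]_{t+\ell})_j$ has entropy at least $\beta_0\ell/d$ for some $e$. As $\mu$ has no atoms, we can fix $\zeta>0$ so that any $p$ intervals of length $4\zeta$ have total $\mu$-measure at most $1/(4d)$. For any $\zeta$-separated points $z'_0,\dots,z'_p$, inequality (5) shows that $([g_e(z_j')]_{t+\ell})_j$ determines $([g_e(z_j)]_{t+\ell})_j$ up to $O(1)$ possibilities. So, for large $\ell$, one of the variables $[g_e(z'_j)]_{t+\ell}$ has entropy at least $\beta\ell$, where
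$$\beta=\frac{\beta_0}{2d(p+1)}.$$
The set (3) therefore contains no $p+1$ points which are $\zeta$-separated, and it is covered by $p$ intervals of length $2\zeta$. Thus $g$ is $(\beta,\ell)$-rich, provided $2^{-t}\le\zeta$.

*Step 3: the contradiction.* Take $\rho$ from Lemma 5.1, put $\eta=\beta_0\rho/2$, and fix a large $\ell$. The lemma applies to all but a bounded number of the values $t\in\{0,\ell,\dots,t^*-\ell\}$. Summing over them, we obtain, as $n\to\infty$,
$$H_\xi([Y]_{t^*}\mid[Y]_0,s)\ge\sum_tH_\xi([Y]_{t+\ell}\mid[Y]_t,\Xi,Q_t)\ge(D+\beta_0\rho/2)\,t^*-O(1).$$

On the other hand, let $t_0=\lfloor\chi n\rfloor$. Given $s$, each of $[Y]_t$ and $[x^F]_{t_0+t}$ determines the other up to $2^{\sum_e|s_e-t_0|}$ possibilities, and $\mathbb E|s_e-t_0|=o(n)$. By Proposition 4.1,
$$H_\xi([Y]_{t^*}\mid[Y]_0,s)\le H_\xi([x^F]_{t_0+t^*}\mid[x^F]_{t_0})+o(n)=Dt^*+o(n).$$
The two estimates contradict each other. $\square$

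Removing saturated bonds one at a time now gives the exact rate of loss.

**Theorem 5.3** *For every $k$ and $\xi$,*
$$L(E)=\max_{F\subseteq E}\Big(\Lambda(F)-\tfrac1kH(\xi_1\mid h^F_{[1,k]})\Big).$$

**Proof.** Given $h^F_{[1,k]}$, knowing $x^F$ is equivalent to knowing $x^F_k$. This variable and $\xi_2,\xi_3,\dots$ are jointly independent of $h_{[1,k]}$. The chain rule therefore gives
$$L(F)=\tfrac1kH_\xi(h^F_{[1,k]}\mid x^F)+r(E)-r(F)-\tfrac1kH(\xi_1\mid h^F_{[1,k]}).\tag{7}$$
By Proposition 4.1, $L(E)\ge L(F)-\chi|E\setminus F|$ for every $F$. With (7), this shows that $L(E)$ is at least the stated maximum.

Conversely, start with $F=E$, and remove a bond $e$ with $\delta(\{e\}|F\setminus\{e\})=1$ as long as there is one. Each removal raises $L$ by exactly $\chi$, so the final set satisfies $L(E)=L(F)-\chi|E\setminus F|$. This set is empty or unsaturated. In either case the first term on the right of (7) vanishes, by Proposition 5.2. $\square$

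## 6 What the Net Forgets

We can now prove Theorem 2.1.

Take $k=1$ and $\xi$ constant. Theorem 5.3 gives $H(h_1\mid x)=\Lambda(K)$, and Proposition 4.1 gives $\dim\mu_G=(r(E)-\Lambda(K))/\chi$. This is (iii).

The core of the graph $(V,K)$ is $K$ itself, so (iii) for this graph gives $H(h^K_1\mid x^K)=0$. By restarting, $H(h^K_{[1,n]}\mid x^K)=0$ for all $n$. This is (i).

For (ii), let $\mathcal K$ be the $\sigma$-algebra generated by $(h^K_m)_{m\in\mathbb Z}$. By (i) and stationarity, $\mathcal K\subseteq\mathcal T$ up to null sets. The idea for the converse is as follows. Tail events are already known to an observer of the net, so revealing them cannot reduce the rate of loss. But by Theorem 5.3, any side information beyond the history of the core does reduce it.

Let $a_0$ be the indicator of an event in $\mathcal T$, and let $a_j$ be the same function of the shifted sequence $(h_{m+j})_{m\in\mathbb Z}$. All the $a_j$ are $\mathcal T$-measurable. Let $\eta>0$ be smaller than every positive difference $\Lambda(K)-\Lambda(F)$. Choose $q$ and a $\{0,1\}$-valued function $\tilde a_0$ of $h_{[-q,q]}$ with
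$$H(a_0\mid\tilde a_0)\le\eta,\qquad H(\tilde a_0\mid a_0)\le\eta,$$
and define its shifts $\tilde a_j$ in the same way. For $k>2q$, take as side information
$$\xi_1=(\tilde a_j)_{q<j\le k-q},$$
which is a function of $h_{[1,k]}$.

The sequence $(h_m)_{m\le0}$ is independent of $(\xi_i,x)$, and every $a_j$ is $\mathcal B_0$-measurable. Hence $H(\xi_i\mid x)=H(\xi_i\mid\mathcal B_0)\le k\eta$ for all $i\ge1$. By the chain rule, restarting and (iii),
$$\sum_{j=1}^iH(h_{[1,k]}\mid x,\xi_1,\dots,\xi_j)=H(h_{[1,ik]}\mid x,\xi_1,\dots,\xi_i)\ge ik\,(\Lambda(K)-\eta).$$
The summands tend to $kL(E)$, so $L(E)\ge\Lambda(K)-\eta$. By Theorem 5.3, some $F$ satisfies
$$\Lambda(F)-\tfrac1kH(\xi_1\mid h^F_{[1,k]})\ge\Lambda(K)-\eta .$$
The choice of $\eta$ forces $\Lambda(F)=\Lambda(K)$, and so $F\subseteq K$. It follows that $H(\xi_1\mid\mathcal K)\le k\eta$, and therefore $H(a_1,\dots,a_k\mid\mathcal K)\le2k\eta+2q$. Since $\eta$ can be arbitrarily small,
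$$H(a_1,\dots,a_k\mid\mathcal K)=o(k)\qquad(k\to\infty).\tag{8}$$

Now fix $l$, and put $j_i=i(2l+1)$ and $W_i=h_{[j_i-l,\,j_i+l]}$. These disjoint blocks are conditionally independent given $\mathcal K$. Hence
$$\begin{aligned}H(a_{j_1},\dots,a_{j_n}\mid\mathcal K)&\ge\sum_{i=1}^n\big(H(W_i\mid\mathcal K)-H(W_i\mid a_{j_i},\mathcal K)\big)\\&=n\big(H(a_0\mid\mathcal K)-H(a_0\mid h_{[-l,l]},\mathcal K)\big).\end{aligned}$$
By (8), the last bracket is zero for every $l$. Letting $l\to\infty$ gives $H(a_0\mid\mathcal K)=0$. Thus $\mathcal T=\mathcal K$ up to null sets.

Finally, by stationarity, independence and reverse martingale convergence,
$$H(h_{[m+1,m+n]}\mid x)=H(h_{[1,n]}\mid\mathcal B_m)\to H(h_{[1,n]}\mid\mathcal K)=n\,(r(E)-r(K)).$$
This completes the proof of Theorem 2.1. $\square$

## 7 The Fully Connected Net

We return to the net of [8,2,4], in which $G$ is the complete graph on $N\ge2$ neurons.

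**Theorem 7.1** *Let $\epsilon>0$, and let $\nu$ be any probability measure which is absolutely continuous with respect to $\mu_G$.*

(i) *If $N|\gamma|\ge2\ln2$, then $x$ almost surely determines every $\mathbf X^m$, $m\ge1$, up to sign. The total variation distance between $T^m\nu$ and $\mu_G$ does not depend on $m$, and $\dim\mu_G=(N-1)\ln2/|\gamma|$.*

(ii) *If $N|\gamma|<2\ln2$, then for each $n$ the mutual information between $x$ and $(\mathbf X^{m+1},\dots,\mathbf X^{m+n})$ tends to zero as $m\to\infty$. Moreover $T^m\nu\to\mu_G$ in total variation, and $\dim\mu_G=\binom N2$.*

**Proof.** The core is invariant under all permutations of the neurons, so it is $E$ or $\emptyset$. Since $\Lambda(E)=0$ and $\Lambda(\emptyset)=(N-1)(1-N\chi/2)$, it is $E$ exactly when $N\chi\ge2$. Knowing $h_m$ is equivalent to knowing $\mathbf X^m$ up to sign, and the remaining signs are independent of all the $h_j$. The statements about patterns and dimension now follow from Theorem 2.1.

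Let $f$ be the density of $\nu$. The density of $T^m\nu$, evaluated at $x_{-m}$, is $\mathbb E(f(x)\mid\mathcal B_m)$. In case (i), this equals $f(x)$. In case (ii), $\mathcal T$ is trivial, so it tends to 1 in $L^1$. $\square$

Partial memory occurs on less symmetric graphs. Suppose two fully connected nets of $n$ neurons are joined by one bond, with $2/n\le\chi<1$. The core then consists of the two halves. The net keeps each half of every pattern for ever, up to sign, and forgets the relative sign of the halves.

It remains to locate the transition in the scaling $\epsilon=c/N$. This follows from a standard diffusion approximation.

**Proposition 7.2** *As $\epsilon\to0$, we have $|\gamma|/\epsilon\to\sqrt6\,\Gamma(3/4)/\Gamma(1/4)$.*

**Proof.** Let $y$ have law $\mu$, and let $h$ be an independent unbiased sign. By invariance, $\operatorname{artanh}y$ and $y+\epsilon h$ have the same law. Since $(\operatorname{artanh}y)^2\ge y^2+\frac23y^4$, comparing second moments shows that $z=y/\sqrt\epsilon$ satisfies $\mathbb Ez^4\le3/2$. So the laws of $z$ are tight, and $z^2$ is uniformly integrable.

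For smooth compactly supported $f$, Taylor's formula gives
$$\mathbb Ef\big(\epsilon^{-1/2}\operatorname{artanh}y\big)=\mathbb Ef(z)+\tfrac\epsilon3\,\mathbb E\,z^3f'(z)+o(\epsilon),$$
$$\mathbb Ef(z+\sqrt\epsilon\,h)=\mathbb Ef(z)+\tfrac\epsilon2\,\mathbb Ef''(z)+o(\epsilon).$$
The left sides are equal. Hence, for any limit law $\pi$ of $z$, the distribution $\pi'+\frac23z^3\pi$ is constant. It is odd because $\pi$ is symmetric, so it is zero. Thus $\pi$ has density proportional to $e^{-z^4/6}$, and
$$\mathbb Ez^2\to\sqrt6\,\Gamma(3/4)/\Gamma(1/4).$$
Finally $|y|\le x_*\to0$, so $|\gamma|=-\mathbb E\ln(1-y^2)\sim\epsilon\,\mathbb Ez^2$. $\square$

Put
$$c^*=\frac{2\ln2\;\Gamma(1/4)}{\sqrt6\;\Gamma(3/4)}\approx1.674.$$
For $\epsilon=c/N$ with $c>0$ fixed and $N$ sufficiently large, the fully connected net is in case (i) of Theorem 7.1 if $c>c^*$, and in case (ii) if $c<c^*$.
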